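\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}

\title{\LARGE \bf An Elementary Proof of the Performance Guarantee\\ for Randomized Landmark Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantee of Mousavi and Motee for selecting visual features by leverage scores. The prior information matrix is positive definite of size $n$, and each of $N$ features contributes a positive semidefinite matrix. For $\epsilon\in(0,1)$ and $(2n/\epsilon)\log(10n/\epsilon)\le q<N$, we show that with probability at least $3/4$ the features found in $q$ draws retain a fraction $(1-\epsilon)/(1+4nN/q)$ of the full information matrix. This fraction is never smaller than the implicit one in the original theorem, which was stated with probability $1/4$. The proof uses no matrix concentration theorem. It follows the trace of one inverse matrix through the draws, using the Cauchy--Schwarz and Markov inequalities.
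\end{abstract}

\section{Introduction}

A robot that navigates by camera usually sees more landmarks than it can afford to track, and has to choose among them. In the model of Carlone and Karaman \cite{CK}, every tracked feature adds a positive semidefinite term to an information matrix, and the choice is made greedily or by convex relaxation. Mousavi and Motee \cite{MM} proposed a faster rule, modeled on graph sparsification \cite{SS}: draw features independently, with probabilities proportional to their leverage scores. Their main result \cite[Theorem 1]{MM} is that order $n\log n/\epsilon^2$ draws retain a fraction $(1-\epsilon)/(4\bar\chi)$ of the full information matrix with probability at least $1/4$. Here $\bar\chi$ is the mean of an auxiliary random variable.

The proof in \cite{MM}, which builds on \cite{MSM}, has four stages. The features are split into rank-one pieces, which are resampled and weighted. The matrix concentration argument behind \cite[Theorem 5]{BSST} is applied to the weighted sum. The weights are then removed by applying the Gauss--Markov theorem to an artificial estimation problem. Finally, the concentration event is intersected with an event on which the auxiliary variable is small. In a multi-robot setting, Pandey et al.\ \cite[Theorem 2]{P} raise the probability to $3/4-\beta$, using $2n\log(n/\beta)/\epsilon^2$ draws. They also rely on a tail bound for sums of random matrices; see \cite{Tropp} for such bounds. We know of no earlier proof that avoids matrix concentration.

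In this paper, we replace all four stages by one scalar recursion for the unweighted matrix that the algorithm returns. The starting observation is that $\bar\chi$ is always at least $nN/q$. This leaves enough room to bound the largest eigenvalue of a normalized covariance matrix by its trace, and the expected trace can be followed one draw at a time. The rank-one pieces and the weights appear only in a short computation that compares our explicit factor with $\bar\chi$.

The tools have precedents. The trace of an inverse is the potential of Batson, Spielman and Srivastava \cite{BSS}. The closest argument is that of Cohen, Kyng, Pachocki, Peng and Rao \cite{CKPPR}, who bound the expected inverse of a sampled sum by the Sherman--Morrison formula and a scalar recursion. Their samples have rank one and are rescaled to be small relative to a base matrix; ours have any rank and cannot be rescaled. Youssef \cite{Y} uses a Sherman--Morrison inequality for terms of arbitrary rank, and the expected leverage of unsampled rows is studied in \cite{CLMMPS} for uniform sampling. A recursion of the same form as ours, solved by the same comparison with an integral, appears in the analysis of randomly pivoted Cholesky \cite{CETW}. No result from these papers is assumed below.

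Sections \ref{sec:problem} and \ref{sec:model} describe the problem and the model. Section \ref{sec:sampling} gives the algorithm and the results, Section \ref{sec:test} shows that the order of our factor is sharp for general positive semidefinite data, and Section \ref{sec:conc} concludes. All lemmas and theorems are proved in the appendix.

\noindent{\it Notations and Preliminaries:} We write $X\succeq Y$ when $X-Y$ is positive semidefinite, and $X\succ0$ when $X$ is positive definite. The identity matrix is $I$, the standard basis is $e_1,\dots,e_n$, and logarithms are natural. The time and horizon subscripts of \cite{MM} are omitted.

\section{Problem Statement}\label{sec:problem}

The positions of the robot over a horizon of length $T\ge1$ form a vector of dimension $n=3(T+1)$. Let $\Theta$ be a set of $N$ candidate features. Tracking $\Phi\subset\Theta$ gives the $n\times n$ information matrix
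\[
\bH(\Phi)=\bar\bH+\sum_{f\in\Phi}\bH^f .
\]
The \emph{problem} is to bound $\bH(\Phi)$ from below by a multiple of $\bH(\Theta)$, when $\Phi$ consists of at most $q$ features chosen by the sampling rule of \cite{MM}.

\section{Model and Estimation Measures}\label{sec:model}

\subsection{Motion and Vision}

In \cite{MM}, the prior $\bar\bH$ is the inverse of a positive definite covariance matrix. Each $\bH^f$ has the form $\sigma^{-2}F^{\top}PF$, with $P$ an orthogonal projection. Consequently
\begin{equation}\label{eq:model}
\bar\bH\succ0,\qquad \bH^f\succeq0\quad(f\in\Theta).
\end{equation}
We assume nothing else about these matrices.

\subsection{Estimation Measures}

The variance, entropy and spectral variance of the estimation error are measured by
\begin{gather*}
\rho_v(\bH)=\Tr(\bH^{-1}),\qquad \rho_e(\bH)=\log\det(\bH^{-1}),\\
\rho_\lambda(\bH)=\lambda_{\max}(\bH^{-1}).
\end{gather*}

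\section{Feature Selection by Leverage Scores}\label{sec:sampling}

\subsection{Probabilities and Sampling Algorithm}

For $f\in\Theta$, put
\[
\bar\bH^f=\tfrac1N\bar\bH+\bH^f,\qquad
\pi_f=\tfrac1n\Tr\big(\bH(\Theta)^{-1}\bar\bH^f\big).
\]
The matrices $\bar\bH^f$ sum to $\bH(\Theta)$, so $\pi$ is a probability distribution. Algorithm 1 of \cite{MM} makes $q$ independent draws from $\pi$ and returns the set $\Phi$ of distinct features drawn. A feature that is drawn repeatedly contributes once to $\bH(\Phi)$.

\subsection{The Number $\bar\chi$}

We recall the definition from \cite[Appendix C]{MM}. Using orthogonal vectors, write each $\bar\bH^f$ as $\sum_{i=1}^n\bar\bH^{f,i}$ with $\bar\bH^{f,i}=h_{fi}h_{fi}^{\top}$, and set
\[
\pi_{fi}=\tfrac1n\Tr\big(\bH(\Theta)^{-1}\bar\bH^{f,i}\big).
\]
By \eqref{eq:model}, $\bar\bH^f$ has rank $n$. Hence no $h_{fi}$ vanishes, and all $nN$ numbers $\pi_{fi}$ are positive. Whenever $f$ is drawn, draw also an index $i$ with probability $\pi_{fi}/\pi_f$. Let $\phi_{fi}$ count the occurrences of $(f,i)$, and let $w_{fi}=\phi_{fi}/(q\pi_{fi})$.\footnote{These are the weights assigned by Algorithm 2 of \cite{MM}. One later display there prints $\pi(f)$ in place of $\pi_{fi}$.}

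\begin{definition}
The number $\bar\chi$ is $\E\chi$, where
\[
\chi=\inf\Big\{\gamma>0\ \Big|\ \sum_{f,i}w_{fi}(\gamma-w_{fi})\,\bar\bH^{f,i}\succeq0\Big\}.
\]
\end{definition}

We need only one property of this number.

\begin{lemma}\label{lem:chi}
Under \eqref{eq:model}, for every $q\ge1$ and every choice of the decompositions above,
\[
\bar\chi\ \ge\ 1+\frac{nN-1}{q}.
\]
\end{lemma}

\subsection{Performance Guarantee}

The next lemma measures the gain from one new feature. The factor $\Tr(B)$ on its left side will be supplied by the sampling probability.

\begin{lemma}\label{lem:step}
Let $M\succ0$, $B\succeq0$ and $\ell=\Tr(M^{-1}B)$. Then
\[
\Tr(B)\,\Big[\Tr(M^{-1})-\Tr\big((M+B)^{-1}\big)\Big]\ \ge\ \frac{\ell^2}{1+\ell}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model}. Let $\epsilon\in(0,1)$, let the number of draws satisfy
\begin{equation}\label{eq:q}
\frac{2n}{\epsilon}\log\frac{10n}{\epsilon}\ \le\ q\ <\ N,
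\end{equation}
and put $\kappa=1+4nN/q$. Then, with probability at least $3/4$,
\begin{equation}\label{eq:main}
\bH(\Phi)\ \succeq\ \frac{1-\epsilon}{\kappa}\,\bH(\Theta)\ \succeq\ \frac{1-\epsilon}{4\bar\chi}\,\bH(\Theta).
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 1]{MM}. As is usual in sparsification, the hypothesis $q=O(n\log n/\epsilon^2)$ there means that $q$ is a sufficiently large constant multiple of $n\log n/\epsilon^2$. Any constant that is at least $5$ suffices. Indeed, $\log(1/\epsilon)\le1/\epsilon-1$ and $n=3(T+1)\ge6$ give
\[
\frac{2n}{\epsilon}\log\frac{10n}{\epsilon}\le\frac{2n\log(10n)}{\epsilon^2}\le\frac{5n\log n}{\epsilon^2}.
\]
\end{remark}

The bounds on the estimation measures derived in \cite[Appendix D]{MM} follow, with an explicit factor.

\begin{theorem}\label{thm:perf}
Under the assumptions of Theorem \ref{thm:main}, let $c=\kappa/(1-\epsilon)$. Then $c\le4\bar\chi/(1-\epsilon)$, and with probability at least $3/4$ the following all hold:
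\begin{align*}
\rho_v(\bH(\Phi))&\le c\,\rho_v(\bH(\Theta)),\\
\rho_e(\bH(\Phi))&\le \rho_e(\bH(\Theta))+n\log c,\\
\rho_\lambda(\bH(\Phi))&\le c\,\rho_\lambda(\bH(\Theta)).
\end{align*}
\end{theorem}

\section{Test Case}\label{sec:test}

Bounding an eigenvalue by a trace may look wasteful. The following example shows that, under \eqref{eq:model} alone, the order $q/(nN)$ in \eqref{eq:main} cannot be improved for this algorithm. We do not claim that the example arises from a camera.

Let $2n\le q<N$ and $\bar\bH=\eta I$ with $\eta>0$. Take $n-1$ features with matrices $e_ie_i^{\top}$, $i<n$. Give each of the other $N'=N-n+1\ge N/2$ features the matrix $e_ne_n^{\top}/N'$. Then $\bH(\Theta)=(1+\eta)I$. If $Z$ counts the draws from the second group, then $\E Z\to q/n$ as $\eta\to0$, and
\[
e_n^{\top}\bH(\Phi)e_n\le\eta+Z/N'.
\]
Fix $a>0$. The event $\bH(\Phi)\succeq\frac{aq}{nN}\bH(\Theta)$ forces $Z\ge N'\big(\frac{aq}{nN}-\eta\big)$. By Markov's inequality, its probability is at most $2/a+o(1)$ as $\eta\to0$. For $a>8$ and small $\eta$, this is less than $1/4$.

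\section{Conclusion and Discussion}\label{sec:conc}

The guarantee of \cite{MM} follows from a recursion for one expected trace. The same argument makes the factor explicit and raises the probability from $1/4$ to $3/4$. The logarithm in the sample size, which previously came from matrix concentration, here comes from integrating $1/s$.

We neither use nor reprove the concentration of the weighted sum, which is an intermediate step in \cite{MM}. Lemma \ref{lem:chi} also shows that $\bar\chi>n$ whenever $q<N$, so the factor in the original theorem is never independent of the dimension.

\section*{Appendix}

\subsection*{Appendix A: Proof of Lemma \ref{lem:chi}}

Take any $\gamma$ in the set that defines $\chi$. Multiplying the defining inequality by $\bH(\Theta)^{-1}$ and taking the trace gives $\sum_{f,i}w_{fi}(\gamma-w_{fi})\pi_{fi}\ge0$. Since $\sum_{f,i}w_{fi}\pi_{fi}=\sum_{f,i}\phi_{fi}/q=1$, it follows that
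\[
\chi\ \ge\ \sum_{f,i}w_{fi}^2\pi_{fi}=\sum_{f,i}\frac{\phi_{fi}^2}{q^2\pi_{fi}} .
\]
Each count is binomial, so $\E\phi_{fi}^2=q\pi_{fi}+q(q-1)\pi_{fi}^2$. There are $nN$ pairs and their probabilities sum to one. Therefore $\bar\chi\ge nN/q+(q-1)/q$. \hfill$\blacksquare$

\subsection*{Appendix B: Proof of Lemma \ref{lem:step}}

The matrix $C=M^{-1/2}BM^{-1/2}\succeq0$ has trace $\ell$, so its eigenvalues lie in $[0,\ell]$. On this interval $1-\frac1{1+x}\ge\frac{x}{1+\ell}$, and hence $I-(I+C)^{-1}\succeq C/(1+\ell)$. Multiplying on the left and right by $M^{-1/2}$ gives
\[
M^{-1}-(M+B)^{-1}\ \succeq\ \frac{M^{-1}BM^{-1}}{1+\ell}.
\]
Take traces and use $\ell^2\le\Tr(B)\Tr(M^{-1}BM^{-1})$. This is the Cauchy--Schwarz inequality for $B^{1/2}$ and $M^{-1}B^{1/2}$ in the trace inner product. \hfill$\blacksquare$

\subsection*{Appendix C: Proof of Theorem \ref{thm:main}}

Since $q\ge2$, Lemma \ref{lem:chi} gives $4\bar\chi\ge\kappa$, which is the second inequality in \eqref{eq:main}. To prove the first, multiply $\bar\bH$ and every $\bH^f$ on both sides by $\bH(\Theta)^{-1/2}$. This changes neither $\pi$ nor the claim, so we may assume $\bH(\Theta)=I$.

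Put $m=nN/q>1$, so that $\kappa=1+4m\le5m$, and let $\delta=\epsilon/(2\kappa)$. Let $\Phi_k$ be the set of features seen in the first $k$ draws, and define
\[
M_k=\delta I+(1-\delta)\bH(\Phi_k),\qquad B_f=(1-\delta)\bH^f .
\]
Then $\pi_f\ge\Tr(B_f)/n$, and
\[
\delta I\ \preceq\ M_k=I-\sum_{f\notin\Phi_k}B_f\ \preceq\ I .
\]
With $\ell_{kf}=\Tr(M_k^{-1}B_f)\ge0$, we track
\[
L_k=\Tr(M_k^{-1})-n=\sum_{f\notin\Phi_k}\ell_{kf},\qquad y_k=\E L_k .
\]
Note that $0\le L_k\le n/\delta$.

\smallskip
\noindent{\it (i) One draw.} Drawing $f\notin\Phi_k$ replaces $M_k$ by $M_k+B_f$, and any other draw changes nothing. By Lemma \ref{lem:step} and $\pi_f\ge\Tr(B_f)/n$,
\[
y_k-y_{k+1}\ \ge\ \frac1n\,\E\sum_{f\notin\Phi_k}\frac{\ell_{kf}^2}{1+\ell_{kf}}\ \ge\ 0 .
\]
Applying Cauchy--Schwarz to the expectation and the sum together, we get
\begin{align}
y_k^2&\le\Big(\E\sum_{f\notin\Phi_k}\frac{\ell_{kf}^2}{1+\ell_{kf}}\Big)\Big(\E\sum_{f\notin\Phi_k}(1+\ell_{kf})\Big)\notag\\
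&\le n\,(y_k-y_{k+1})\,(N+y_k).\label{eq:rec}
\end{align}

\smallskip
\noindent{\it (ii) All draws.} We claim that $y_q\le m/(1-\epsilon/2)$. Suppose not. Then $y_0\ge\dots\ge y_q>0$, and \eqref{eq:rec} gives
\[
\frac1n\le(y_k-y_{k+1})\Big(\frac N{y_k^2}+\frac1{y_k}\Big)\le\int_{y_{k+1}}^{y_k}\Big(\frac N{s^2}+\frac1s\Big)ds ,
\]
because the integrand is decreasing. Sum over $0\le k<q$, and use $y_0/y_q\le n/(\delta m)\le10n/\epsilon$, to obtain
\[
\frac qn\le\frac N{y_q}+\log\frac{y_0}{y_q}<\Big(1-\frac\epsilon2\Big)\frac qn+\log\frac{10n}{\epsilon}.
\]
This contradicts \eqref{eq:q} and proves the claim.

\smallskip
\noindent{\it (iii) The smallest eigenvalue.} By Markov's inequality, $L_q\le4m/(1-\epsilon/2)$ with probability at least $3/4$. All eigenvalues of $M_q^{-1}$ are at least $1$, so the largest is at most $1+L_q$. On this event it is therefore at most $\kappa/(1-\epsilon/2)$, and
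\[
\bH(\Phi)\succeq M_q-\delta I\succeq\Big(\frac{1-\epsilon/2}{\kappa}-\frac{\epsilon}{2\kappa}\Big)I=\frac{1-\epsilon}{\kappa}\,I .
\]
This is the first inequality in \eqref{eq:main}. \hfill$\blacksquare$

\subsection*{Appendix D: Proof of Theorem \ref{thm:perf}}

The bound on $c$ is the inequality $\kappa\le4\bar\chi$ of Appendix C. On the event \eqref{eq:main}, we have $\bH(\Phi)^{-1}\preceq c\,\bH(\Theta)^{-1}$. Apply the monotone functions $\Tr$, $\log\det$ and $\lambda_{\max}$ to both sides. \hfill$\blacksquare$

\end{document}
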